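# Aggregation and dimension reduction when each observation is seen through one projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density of the form $\phi_d(x)g(B^Tx)$, with an $m$-dimensional index space, can be estimated from a complete sample at the same rate whether or not this space is known. We ask what happens if each observation is seen only through one $k$-dimensional projection, chosen by the statistician. For fixed dimensions, known $m$, and $g$ in a given Hölder ball of smoothness $s$, we find the exponent $2s/(2s+D)$ of the minimax MISE. If the projections are chosen in advance, then $D=m+d-k$. If they are chosen sequentially, then $D=\max(m,\,2m-k,\,d-k+1/2)$, and the rate for a known index space is attainable if and only if $d<m+\max(k,m)$. The upper and lower bounds agree up to constants, except for sequential designs with $m\ge2$ and $d\ge m+\max(k,m)$, where they differ by a power of $\log n$.

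*AMS subject classifications:* 62G07, 62G20, 62L05

*Key words and phrases:* Multiple index model, aggregation, tomography, sequential design, minimax rates

## 1 Introduction

In the multiple index model for densities, i.i.d. vectors $X_1,\dots,X_n$ in $\mathbf R^d$ have the density
$$p(x)=\phi_d(x)\,g(B^Tx).\tag{1}$$
Here $\phi_d$ is the standard normal density, $g$ is an unknown function, and $B$ is an unknown $d\times m$ matrix whose orthonormal columns span the *index space* $\mathcal M$. A version of this model underlies non-Gaussian component analysis (Blanchard et al. (2006)). Samarov and Tsybakov (2005) proved, for twice differentiable $g$, that not knowing $\mathcal M$ does not affect the rate of the mean integrated squared error (MISE). They build an estimator for each subspace in a net and then select one of them.

Each of their base estimators uses only a low-dimensional projection of the data, but the procedure as a whole looks at every observation from all directions. Is the index space still free of charge if an observation can be looked at only once? We suppose that the statistician chooses a $k$-dimensional subspace $A_i$ and records only the projection of $X_i$ on $A_i$. For $k=1$, this is tomography with a choice of angles, or random coefficient regression with a choice of covariates.

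Estimation from projections in random directions has been studied for smooth densities without index structure (Johnstone and Silverman (1990), Korostelev and Tsybakov (1993), Hoderlein, Klemelä and Mammen (2010)). For $k=1$ the typical rate is $n^{-2s/(2s+2d-1)}$. Recent work treats restricted sets of directions [20] and identifiability of low-rank measures (Vandermeulen (2026)). Gains from sequential design are known for piecewise smooth regression (Castro, Willett and Nowak (2005)) and for sparse signals (Haupt, Castro and Nowak (2011)). The closest result in spirit is that of Acharya et al. (2022), who show that interaction helps in estimating a block-sparse mean under information constraints. We are not aware of rates for model (1) with projected observations.

Writing the minimax MISE as $n^{-2s/(2s+D)}$, apart from logarithmic factors in the last line, we obtain the following effective dimensions. The dimensions are fixed, and $m$ and the Hölder ball containing $g$ are known.

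| Setting | $D$ |
|---|---|
| $\mathcal M$ known | $D_0=\max(m,2m-k)$ |
| $\mathcal M$ unknown, projections chosen in advance | $m+d-k$ |
| $\mathcal M$ unknown, projections chosen sequentially | $\max(D_0,D_1)$, where $D_1=d-k+\frac12$ |

The case $k=d$ gives the rate of Samarov and Tsybakov, and $m=d$ gives the tomographic rate. In all other cases sequential design improves the rate by a power of $n$. For a single index and $k<d$ we also find the logarithmic factor: there is none for $k=1$, while for $k\ge2$ the sample size is divided by $\sqrt{\log n}$.

The half-integer $D_1$ has a simple explanation. The Fourier transform of (1) is concentrated within distance of order one of $\mathcal M$. To find one of its rays at frequency $\omega$, one has to try about $\omega^{d-k}$ subspaces. A ray carries about $\omega$ coefficients, and detecting them costs only $\omega^{1/2}$. The main work is to show that no sequential design can shorten this search, and that it remains sufficient when the signal is spread over $\mathcal M$ in an arbitrary way.

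## 2 An aggregation theorem for projected observations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product, and $v^*(\xi)=\int e^{i\xi^Tx}v(x)dx$. For a subspace $A$, the orthogonal projector is $\Pi_A$, and $\int_A$ is the integral for the Lebesgue measure of $A$. Positive constants $c,C$ depend only on the fixed parameters of the problem, and $n$ is large enough.

In this section $A_1,\dots,A_n$ are i.i.d. copies of a random subspace $A$ with $1\le\dim A\le k$, independent of the $X_i$. We observe $(A_i,\Pi_{A_i}X_i)$.

**Assumption 1.** *The density satisfies $p\le L\phi_d$.*

Thus every projection of $X_i$ has a density bounded by $L$.

**Assumption 2.** *There are a bounded Borel set $\Omega\subset\mathbf R^d$, of volume $|\Omega|$, and $\kappa\ge1$ such that $\int_\Omega H\le\kappa\,\mathbf E\int_AH$ for all Borel $H\ge0$.*

**Remark 1.** We need two examples. If $A$ is uniformly distributed among $j$-dimensional subspaces, polar coordinates give
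$$\mathbf E\int_AH=c\int_{\mathbf R^d}H(\xi)|\xi|^{j-d}d\xi.\tag{2}$$
So the ball of radius $\omega\ge1$ satisfies Assumption 2 with $\kappa=C\omega^{d-k}$.

Next let $\dim V=m$, $W\ge 1$ and $\omega\ge2$. For the slab
$$\Omega(V)=\{\xi:\ |\xi|\le\omega,\ \operatorname{dist}(\xi,V)\le2W\}$$
we have
$$|\Omega(V)|\le CW^d\omega^m,\qquad\text{and one can take }\ \kappa=CW^d\omega^{D_0-m}\log\omega.\tag{3}$$
To see this, let $A'$ be a uniform subspace of $V$ of dimension $\min(k,m)$, and let $G:V\to V^\perp$ be an independent standard Gaussian matrix. For a dyadic $r\in[1,\omega]$ take the graph $A=\{\zeta+(W/r)G\zeta:\zeta\in A'\}$. The Jacobian of the graph map is at least 1. If $r\le|\zeta|\le2r$, the density of $(W/r)G\zeta$ is at least $cW^{m-d}$ on the ball of radius $2W$.

By (2) applied in $V$, this design covers the part of the slab where $r\le|\Pi_V\xi|\le2r$, with $\kappa=CW^{d-m}\omega^{D_0-m}$. The part where $|\Pi_V\xi|\le1$ lies in a ball of radius $3W$. Mixing these $O(\log\omega)$ designs gives (3).

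We now define two selectors. By Assumption 2 and the Radon–Nikodym theorem, there is a function $0\le w\le\kappa$, vanishing outside $\Omega$, such that $\mathbf E\int_AwH=\int_\Omega H$. The back-projections
$$Z_i(x)=(2\pi)^{-d}I(|x|\le\log n)\operatorname{Re}\int_{A_i}w(\xi)e^{i\xi^T(X_i-x)}d\xi$$
are observable. Given $M\ge2$, form $J=\lceil16\log(Mn)\rceil$ blocks of $2n'$ observations, where $n'=\lfloor n/(2J)\rfloor$.

The first selector chooses among functions $p_1,\dots,p_M$ with $\|p_N\|\le L$. For each normalized difference $v=(p_N-p_{N'})/\|p_N-p_{N'}\|$, let $\hat\ell(v)$ be the median of the block means of $\langle Z_i,v\rangle$. Put
$$\tilde N=\arg\min_N\max_v|\hat\ell(v)-\langle p_N,v\rangle|.$$
This combines minimum distance selection (Devroye and Lugosi (2001)) with the median of means (Nemirovski and Yudin (1983)).

The second selector chooses among closed subspaces $S_1,\dots,S_M$ of $L_2(\mathbf R^d)$. Let $Q_N$ be the projector on $S_N^\perp$, and let $\bar Z,\bar Z'$ be the means over the two halves of a block. Then $\hat N$ minimizes the median over the blocks of $\langle Q_N\bar Z,\bar Z'\rangle$.

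**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathbf E\|p_{\tilde N}-p\|^2\le C\Big[\min_N\|p_N-p\|^2+\int_{\Omega^c}|p^*|^2+\frac{\kappa\log(Mn)}n\Big],\tag{4}$$
$$\mathbf E\operatorname{dist}^2(p,S_{\hat N})\le C\Big[\min_N\operatorname{dist}^2(p,S_N)+\int_{\Omega^c}|p^*|^2+\frac{\kappa\Gamma\log(Mn)}n\Big],\tag{5}$$
*where $\Gamma^2=1+|\Omega|\log^dn$.*

**Proof.** The losses are bounded, so we may assume that $n'\ge1$ and neglect events of probability $O(1/n)$. Let $q=\mathbf EZ_1$. Plancherel's identity and Assumption 1 give
$$\|q-p\|^2\le\int_{\Omega^c}|p^*|^2+C/n.\tag{6}$$
Let $v_0=vI(|\cdot|\le\log n)$. Using the bound on the density of $\Pi_AX_1$ and Plancherel's identity on $A$, we get
$$\mathbf E\langle Z_1,v\rangle^2\le C\,\mathbf E\int_Aw^2|v_0^*|^2\le C\kappa\|v\|^2,\qquad \mathbf E\|Z_1\|^2\le C\log^dn\;\mathbf E\int_Aw^2\le C\kappa\Gamma^2.$$
Thus the covariance operator $\Sigma$ of $Z_1$ has norm at most $C\kappa$ and trace at most $C\kappa\Gamma^2$.

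By the Chebyshev and Hoeffding inequalities, the median of $J$ i.i.d. variables is within two standard deviations of their expectation, except with probability $e^{-J/8}\le(Mn)^{-2}$. We may therefore assume this for all the medians.

Then $|\hat\ell(v)-\langle p,v\rangle|\le\delta$ for all the normalized differences $v$, where $\delta=\|q-p\|+C\sqrt{\kappa/n'}$. The definition of $\tilde N$ yields $\|p_{\tilde N}-p_N\|\le2\|p_N-p\|+2\delta$ for every $N$, and (4) follows.

The variable $\langle Q_N\bar Z,\bar Z'\rangle$ has mean $\|Q_Nq\|^2$ and variance
$$\frac{2\langle\Sigma Q_Nq,Q_Nq\rangle}{n'}+\frac{\operatorname{Tr}(Q_N\Sigma Q_N\Sigma)}{n'^2}\le\frac{C\kappa\|Q_Nq\|^2}{n'}+\frac{C\kappa^2\Gamma^2}{n'^2}.$$
Its median over the blocks is thus within $\frac12\|Q_Nq\|^2+C\kappa\Gamma/n'$ of $\|Q_Nq\|^2$. Hence $\|Q_{\hat N}q\|^2\le3\min_N\|Q_Nq\|^2+C\kappa\Gamma/n'$. Together with (6), this proves (5). ∎

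## 3 Application to the multiple index model

Fix $1\le k,m\le d$, $s>0$ and $L>1$. Let $s_0$ be the largest integer strictly less than $s$.

**Assumption 3.** *The function $g\ge0$ and its derivatives up to order $s_0$ are bounded by $L$, and $|\nabla^{s_0}g(z)-\nabla^{s_0}g(z')|\le L|z-z'|^{s-s_0}$, in the Euclidean norm of tensors.*

Let $\mathcal P_{d,m}$ be the class of densities (1) satisfying Assumption 3. In a *sequential design*, the $k$-dimensional subspace $A_i$ may depend on the earlier observations and on an independent randomization. In a *fixed design* it depends on the randomization only. The corresponding minimax risks
$$\inf_{\text{design}}\ \inf_{\hat p}\ \sup_{p\in\mathcal P_{d,m}}\mathbf E\|\hat p-p\|^2$$
are denoted by $\mathcal R_n^{\rm seq}$ and $\mathcal R_n^{\rm fix}$.

We record some properties of the class. Assumption 1 holds and, with $\Pi=\Pi_{\mathcal M}$,
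$$p^*(\xi)=p^*(\Pi\xi)\exp\big(-\operatorname{dist}^2(\xi,\mathcal M)/2\big).\tag{7}$$
If $O$ has $j$ orthonormal columns and $Z$ is standard normal, the density of $O^TX_1$ is
$$\phi_j(y)\,\mathbf Eg\big(B^TOy+B^T(\mathbf I-OO^T)Z\big).$$
So all $j$-dimensional marginals belong to $\mathcal P_{j,j}$.

Finite differences of $p$ of order $s_0+1$ and step $h$, $|h|\le1$, have $L_2$ norm at most $C|h|^s$. The same holds for the marginals. Plancherel's identity and averaging over $|h|\le1/t$ give, for $t\ge1$ and unit vectors $u$,
$$\int_{|\xi|>t}|p^*|^2\le Ct^{-2s},\qquad\int_t^\infty|p^*(ru)|^2dr\le Ct^{-2s}.\tag{8}$$

Finally, $\mathcal P_{d,m}$ has an $\omega^{-s}$-net in $L_2$ of cardinality $M$ with
$$\log M\le C\omega^m.\tag{9}$$
Indeed, approximate $g$ on the unit cube centered at $z\in\mathbf Z^m$ with uniform accuracy $c\omega^{-s}e^{|z|}$, and sum the usual entropy bounds for Hölder balls over $z$. A net for $B$ adds only $O(\log\omega)$.

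**Theorem 2.** *For the class $\mathcal P_{d,m}$ we have $\mathcal R_n^{\rm fix}\asymp n^{-2s/(2s+m+d-k)}$.*

**Proof.** Use uniform subspaces, and apply (4) to the net (9) with $\Omega$ the ball of radius $\omega$. By (8), the risk is at most $C(\omega^{-2s}+\omega^{d-k}(\omega^m+\log n)/n)$. Take $\omega=n^{1/(2s+m+d-k)}$. The lower bound is Proposition 2 below. ∎

If $\mathcal M$ is known, Theorem 2 applies inside $\mathcal M$, with $(m,m,\min(k,m))$ in place of $(d,m,k)$. It gives the rate $n^{-2s/(2s+D_0)}$, which is optimal for that problem by Proposition 2.

To state the main result, put
$$\lambda_n=\begin{cases}1,&k=1,\\ \sqrt{\log n},&k\ge2,\end{cases}\qquad\bar\lambda_n=\begin{cases}\lambda_n,&m=1,\\ \log^{3/2}n,&m\ge2.\end{cases}$$

**Theorem 3.** *For the class $\mathcal P_{d,m}$ the following holds.*

*(i) If $d<m+\max(k,m)$, then $\mathcal R_n^{\rm seq}\asymp n^{-2s/(2s+D_0)}$.*

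*(ii) If $d\ge m+\max(k,m)$, then $D_1>D_0$ and*
$$c\,(\lambda_n/n)^{2s/(2s+D_1)}\le\mathcal R_n^{\rm seq}\le C\,(\bar\lambda_n/n)^{2s/(2s+D_1)}.$$

The class contains densities arbitrarily close to $\phi_d$, so $\mathcal M$ cannot be estimated uniformly well. We look instead for a slab containing almost all of $p^*$. From now on, $W=(\log n)^{3+1/s}$.

**Proposition 1.** *Let $k,m<d$ and $n^\varepsilon\le\omega^{D_1}\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. A sequential design with at most $n$ observations yields an $m$-dimensional subspace $V$ such that, for all $p\in\mathcal P_{d,m}$,*
$$\mathbf E\int_{\Omega(V)^c}|p^*|^2\le C\Big(\omega^{-2s}+\frac{\bar\lambda_n\omega^{D_1}}n+\frac{\omega^{m-1/2}\log^3n}n\Big).$$

**Proof.** Events of probability $O(1/n)$ can again be neglected.

*Step 1: probes.* For $\xi$ in the annulus $\mathcal C=\{W\le|\xi|\le2\omega\}$ and $u=\xi/|\xi|$, define the energy on the ray beyond $\xi$:
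$$\mathcal E(\xi)=\int_{|\xi|}^{2\omega}|p^*(ru)|^2dr.$$
From $N$ observations on a subspace containing $\xi$ we can compute the unbiased estimator
$$\hat{\mathcal E}(\xi)=\frac1{N(N-1)}\sum_{i\ne j}h\big(u^T(X_i-X_j)\big),\qquad h(y)=\int_{|\xi|}^{2\omega}\cos(ry)\,dr.$$
Here $|h|\le2\omega$, $\|h\|^2\le C\omega$, and convolution with $h$ is $\pi$ times an orthogonal projector. If $f\le L$ is the density of $u^TX_1$, then $\int(h*f)^2f\le C\mathcal E$ and $|h*f|\le\sqrt{2\omega\mathcal E}$. In particular,
$$\operatorname{Var}\hat{\mathcal E}\le C(\mathcal E/N+\omega/N^2).\tag{10}$$

We use the inequality of Giné, Latała and Zinn (2000). For a bounded symmetric degenerate kernel $H$ and i.i.d. $Y_i$, with probability at least $1-Ce^{-x}$,
$$\Big|\sum_{i\ne j}H(Y_i,Y_j)\Big|\le C\Big(N\|H\|_2x^{1/2}+N\|H\|_{\rm op}x+N^{1/2}\sup_y\|H(y,\cdot)\|_2x^{3/2}+\|H\|_\infty x^2\Big),$$
where the norms refer to the law of $Y_1$. For the degenerate part of $\hat{\mathcal E}$, the four norms are $O(\sqrt\omega)$, $O(1)$, $O(\sqrt\omega)$ and $O(\omega)$. By Bernstein's inequality, the linear part is at most $\mathcal E/10+C(x/N+\omega x^2/N^2)$ in absolute value, with probability at least $1-2e^{-x}$.

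Let $N_0=\lceil\omega^{1/2}\log^{3/2}n\rceil\le N\le n$, and take for $x$ a large multiple of $\log n$. Given $A$, with probability at least $1-n^{-3}$ we obtain
$$|\hat{\mathcal E}-\mathcal E|\le\frac{\mathcal E+\theta(N)}{10},\qquad\theta(N)=\frac{C_*\sqrt{\omega\log n}}N,\tag{11}$$
at all points of a minimal $n^{-4}$-net of $A\cap\mathcal C$, for a large enough constant $C_*$.

A *probe* $(A,N)$ takes $N$ observations on $A$ and reports the net points where $\hat{\mathcal E}\ge\theta(N)/2$. Call it *accurate* if (11) holds. An accurate probe has two properties.

* Every reported point is within $\log n$ of $\mathcal M$. Indeed, such a point satisfies $1/n\le\theta(N)/3\le\mathcal E(\xi)\le2\omega\exp(-\operatorname{dist}^2(\xi,\mathcal M))$, by (7).
* If $\xi\in A\cap\mathcal C$ and $\mathcal E(\xi)\ge\theta(N)$, the nearest net point is reported. This is because $\mathcal E$ is $C\omega^2$-Lipschitz and $\omega\le n$.

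*Step 2: the subspace $V$.* Collect the points reported by all the probes and add the coordinate unit vectors. Select $\xi_1,\xi_2,\dots$ successively, each as far as possible from the span of its predecessors, with lexicographic tie-breaking. This is column pivoting (Businger and Golub (1965)). Put $V=\operatorname{span}(\xi_1,\dots,\xi_m)$.

Suppose that all the probes are accurate, and let $\delta_1\ge\dots\ge\delta_{m+1}$ be the successive distances. In the Gram–Schmidt basis, the matrix with columns $\xi_1,\dots,\xi_{m+1}$ is $\operatorname{diag}(\delta_i)T$, where $T$ is unit triangular with entries in $[-1,1]$. So $T^{-1}$ is bounded by a constant. Choosing a unit vector $(t_i)$ with $\sum t_i\Pi\xi_i=0$, we find $c\delta_{m+1}\le|\sum t_i\xi_i|\le C\log n$. Hence
$$\text{all reported points are within } W/2 \text{ of } V.\tag{12}$$

*Step 3: the energy missed by a slab.* Let $\sigma$ be the uniform probability on the unit sphere of $\mathcal M$. For $b$ on this sphere put $t_b=W/\operatorname{dist}(b,V)$ and
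$$\mu_V(b)=\int_{t_b}^\omega|p^*(rb)|^2dr,$$
with $\mu_V(b)=0$ if $t_b\ge\omega$. By (8), $\mu_V(b)\le CW^{-2s}\le\theta(N_0)$.

If $\xi\notin\Omega(V)$ and $|\xi|\le\omega$, then $\operatorname{dist}(\xi,\mathcal M)>W$ or $\operatorname{dist}(\Pi\xi,V)>W$. Therefore (7) and (8) give
$$\int_{\Omega(V)^c}|p^*|^2\le C\Big(\omega^{-2s}+\frac1n+\omega^{m-1}\int\mu_V\,d\sigma\Big).\tag{13}$$

Say that $A$ *hits* $b$ if it contains a vector $a$ with $\Pi a=b$ and $|a-b|\le1/\omega$. If moreover $\mu_V(b)>0$, then $|t_ba-t_bb|\le1$, and $\mathcal E(t_ba)\ge\mu_V(b)/3$ by (7). Step 1 now implies the following, for every subspace $V$:

$(\star)$ *If $A$ hits some $b$ with $\mu_V(b)\ge3\theta(N)$, an accurate probe $(A,N)$ reports a point farther than $W/2$ from $V$.*

It remains to choose the probes.

*Step 4: $m=1$, $k\ge2$.* Use the subspaces $\operatorname{span}(e_1,\dots,e_{k-1},u)$, where $u$ runs over a maximal $(2\omega)^{-1}$-separated subset of the unit sphere of $\operatorname{span}(e_k,\dots,e_d)$. Their number is of order $\omega^{d-k}$, and one of them hits the two unit vectors $\pm b$ of $\mathcal M$. Probe each with $N\asymp n\omega^{k-d}$ observations. If all the probes are accurate, (12) and $(\star)$ give $\mu_V(\pm b)<3\theta(N)\le C\lambda_n\omega^{D_1}/n$. Now apply (13).

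*Step 5: $m=k=1$.* Use the same lines, but screen them first, in the spirit of Haupt, Castro and Nowak (2011). Let $N=\lfloor c'n\omega^{1-d}\rfloor$, $\theta_0=C'\sqrt\omega/N$ and $2^{i_0}\asymp\sqrt{\log n}$. In round $i=1,\dots,i_0$, take $2^iN$ new observations on the line $\mathbf Ru$, and discard it if $\hat{\mathcal E}(Wu)<\theta_0/2$. Probe the surviving lines with $2^{i_0}N$ new observations each.

By (10) and Chebyshev's inequality, for $C'$ large enough:

* a line with $\mathcal E(Wu)\ge\theta_0$ is discarded with total probability at most $\theta_0/\mathcal E(Wu)$;
* a line with $\mathcal E(Wu)\le\theta_0/4$ passes each round with probability at most $1/4$, so its expected cost is $O(N)$.

Lines with $\mathcal E(Wu)>\theta_0/4$ satisfy $\operatorname{dist}(u,\mathcal M)\le(\log n)/W$, so they form a fraction $O(\log^{-2}n)$ of all lines. No line costs more than $CN\log n$. For small $c'$ the expected total cost is thus at most $n/2$. By Hoeffding's inequality it exceeds $n$ with probability $O(1/n)$, in which case we stop and return an arbitrary $V$.

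For a line hitting $b$, we always have $\mu_V(b)\le3\mathcal E(Wu)$. The event that it is discarded therefore contributes at most $3\theta_0$ to $\mathbf E\mu_V(b)$. If it survives and the probes are accurate, then $\mu_V(b)<3\theta(2^{i_0}N)\le C\theta_0$. Hence $\mathbf E\mu_V(b)\le C\omega^{D_1}/n$, and (13) applies.

*Step 6: $m\ge2$.* The energy may now lie on a few strong rays or on many weak ones. We spend equal effort on each possibility, a device going back to Levin (1987). The probes are i.i.d., with $A$ uniform. Independently, $N$ takes the values $N_0,2N_0,4N_0,\dots,N_1\asymp n/\log^2n$ with probabilities proportional to $1/N$.

Then $\mathbf EN\le CN_0\log n$. We use $n_*=\lfloor n/(2\mathbf EN)\rfloor$ probes. By Chernoff's bound their cost exceeds $n$ with probability $O(1/n)$, so we may analyze the procedure without the budget constraint.

Put $\ell=(d-k-m+1)_+$. For every Borel subset $F$ of the unit sphere of $\mathcal M$,
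$$\mathbf P(A\text{ hits some }b\in F)\ge c\,\omega^{-\ell}\sigma(F).\tag{14}$$
The law of $A$ is invariant under orthogonal maps of $\mathcal M$, so it suffices to prove this when $F$ is the whole sphere. If $\ell=0$, then $A\cap\mathcal M\ne\{0\}$.

Otherwise, span $A$ by standard normal vectors $G_1,\dots,G_k$, and let $A'=\operatorname{span}(G_1,\dots,G_{k-1})$. The space $A'+\mathcal M$ has codimension $\ell$. With probability at least $c\omega^{-\ell}$ we have $\operatorname{dist}(G_k,A'+\mathcal M)\le1/\omega$ and $\operatorname{dist}(G_k,A')\ge2$. Then some $a\in G_k+A'$ satisfies $|a-\Pi a|\le1/\omega$ and $|\Pi a|\ge1$. Rescaling $a$ proves (14).

Now imagine one more probe $(A,N)$. Among the $n_*+1$ probes, at most $m$ are such that removing one of them changes the output of Step 2. By exchangeability, the extra probe changes $V$ with probability at most $m/(n_*+1)$. This is the leave-one-out argument of Haussler, Littlestone and Warmuth (1994). Combining it with (12), $(\star)$ and (14), we get
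$$c\,\omega^{-\ell}\,\mathbf E\int\mathbf P\big(3\theta(N)\le\mu_V(b)\,\big|\,V\big)\,\sigma(db)\le C/n_*.$$
For $3\theta(N_1)\le x\le\theta(N_0)$, the law of $N$ gives $\mathbf P(3\theta(N)\le x)\ge cx/\theta(N_0)$. Consequently,
$$\mathbf E\int\mu_V\,d\sigma\le3\theta(N_1)+\frac{C\omega^\ell\theta(N_0)}{n_*}\le\frac{C\sqrt\omega}n\big(\log^3n+\omega^\ell\log^{3/2}n\big).$$
Since $m-1+\ell=\max(m-1,d-k)$, the proposition follows from (13). ∎

**Proof of Theorem 3.** The lower bounds are Propositions 2 and 3 below. If $k=d$ or $m=d$, the upper bound follows from Theorem 2, so let $k,m<d$.

*(ii)* Here $D_1\ge D_0+1/2$. Take $\omega=(n/\bar\lambda_n)^{1/(2s+D_1)}$, and use half of the sample to find $V$ as in Proposition 1. Observe the other half with the design for $\Omega(V)$ from Remark 1, and apply (4), conditionally on $V$, to the net (9). By (3), the risk is at most
$$C\omega^{-2s}+\omega^{D_0}(\log n)^C/n\le C\omega^{-2s}.$$

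*(i)* Here $D_1\le D_0-1/2$. The preceding estimator would lose a power of $\log n$ because of the width of the slab. We avoid this by selecting a subspace first, which is cheaper than estimating the density.

Split the sample into three equal parts and take $\omega=n^{1/(2s+D_0-1/2)}$. Use the first part to find $V$. For an $m$-dimensional subspace $U$, let $S_U$ consist of the products $f\otimes\phi_{d-m}$ on $U\times U^\perp$ with $f\in L_2(U)$. Let $U$ range over a net of mesh $n^{-1/\min(s,1)}$ and polynomial size. One of its members satisfies $\operatorname{dist}(p,S_U)\le C/n$.

Apply (5) to the second part, with the design for $\Omega(V)$. Since $\kappa\Gamma\le\omega^{D_0-m/2}(\log n)^C$, the selected subspace $\hat U$ satisfies
$$\mathbf E\operatorname{dist}^2(p,S_{\hat U})\le\omega^{-2s}(\log n)^C.$$

Let $f_U$ be the marginal density on $U$, and let $f\otimes\phi_{d-m}$ be the projection of $p$ on $S_U$. Then $f_U-f$ is the integral of $p-f\otimes\phi_{d-m}$ over $U^\perp$. The Cauchy–Schwarz inequality on the ball of radius $\log n$, and the Gaussian tails outside it, give
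$$\|f_U-f\|^2\le C(\log n)^d\operatorname{dist}^2(p,S_U)+C/n.$$
Thus
$$\mathbf E\|p-f_{\hat U}\otimes\phi_{d-m}\|^2\le\omega^{-2s}(\log n)^C=o\big(n^{-2s/(2s+D_0)}\big).$$

Finally, $f_{\hat U}\in\mathcal P_{m,m}$. Theorem 2, applied inside $\hat U$ to the third part, estimates it with risk $O(n^{-2s/(2s+D_0)})$. We multiply this estimator by $\phi_{d-m}$. ∎

## 4 Lower bounds

Put $\eta=\min(s,1)/(2d+4)$, and fix an integer $\nu$ with $\eta(\nu-2)\ge2s+3d$. Take a nonzero $K_0\in C_c^\infty((0,1)^m)$ and let $K=\partial_1^\nu K_0$. For an integer $\omega$, indices $j\in\{0,\dots,\omega-1\}^m$ and signs $\epsilon_j=\pm1$, set
$$\psi_j(z)=\frac{K(\omega z-j)}{\phi_m(z)},\qquad g_\epsilon=1+\alpha\sum_j\epsilon_j\psi_j,\qquad\alpha=c_1\omega^{-s}.\tag{15}$$
For small $c_1$ we have $|g_\epsilon-1|\le1/2$, and the densities $\phi_d(x)g_\epsilon(B^Tx)$ belong to $\mathcal P_{d,m}$. Below, $Z$ is a standard normal vector in $\mathbf R^d$.

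**Proposition 2.** *We have $\mathcal R_n^{\rm fix}\ge cn^{-2s/(2s+m+d-k)}$ and $\mathcal R_n^{\rm seq}\ge cn^{-2s/(2s+D_0)}$. The second bound holds even if $B$ is known.*

**Proof.** Fix $B$. The squared distance between two of the densities is $c\alpha^2\omega^{-m}$ times the Hamming distance between their signs. By Assouad's lemma (Tsybakov (2009), Theorem 2.12), the risk is at least $c\alpha^2$ if changing one sign gives a bounded Kullback divergence. By the chain rule, this divergence is at most
$$8\alpha^2\sum_{i=1}^n\mathbf EI_j(A_i),\qquad I_j(A)=\mathbf E\big(\mathbf E[\psi_j(B^TZ)\mid\Pi_AZ]\big)^2.$$
Equivalently, $I_j(A)=\int_Aq_A^2/\phi_{\dim A}$, where $q_A$ is the marginal on $A$ of $q(x)=\phi_d(x)\psi_j(B^Tx)$.

Let $A'\subset\mathcal M$ have dimension $k'=\min(k,m)$ and contain $\Pi A$. The vector $\Pi_AZ$ is a function of $\Pi_{A'}Z$ and $Z-\Pi Z$, so $I_j(A)\le I_j(A')$ by Jensen's inequality. The function $q_{A'}$ is $O(\omega^{k'-m})$, and its support has volume $O(\omega^{-k'})$ and lies in a fixed ball. Hence $I_j(A)\le C\omega^{-D_0}$ for every $A$. Taking $\omega\asymp n^{1/(2s+D_0)}$ proves the second bound.

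For the first bound, write $\exp(|y|^2/2)=\mathbf E\exp(-G^Ty)$, with $G$ standard normal on $A$. Plancherel's identity gives
$$I_j(A)=c\,\mathbf E\int_A|q^*(\xi+iG/2)|^2d\xi.$$
For complex $z$, integration by parts gives $|K^*(z)|\le Ce^{C|\operatorname{Im}z|}\min(|z|,1/|z|)^\nu$. With $t=(1+|\Pi\xi|)/\omega$, it follows that
$$|q^*(\xi+iG/2)|^2\le C\omega^{-2m}e^{C|G|+|G|^2/4}H(\xi),\qquad H(\xi)=\min(t,1/t)^{2\nu}e^{-\operatorname{dist}^2(\xi,\mathcal M)}.$$
Thus $\max_jI_j(A)\le C\omega^{-2m}\int_AH$.

Average over a uniformly distributed $B$. By (2), the average of $\int_AH$ equals $c\int H(\xi)|\xi|^{k-d}d\xi\le C\omega^{m+k-d}$. The law of a fixed design does not depend on $p$, so for some $B$ we have $\sum_i\mathbf E\max_jI_j(A_i)\le Cn\omega^{k-d-m}$. Take $\omega\asymp n^{1/(2s+m+d-k)}$. ∎

**Proposition 3.** *If $k<d$, then $\mathcal R_n^{\rm seq}\ge c(\lambda_n/n)^{2s/(2s+D_1)}$.*

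**Proof.** Since $\mathcal P_{d,1}\subset\mathcal P_{d,m}$, we may take $m=1$ in (15). Let $\omega=\lceil(n/\lambda_n)^{1/(2s+D_1)}\rceil$. Let $\mathcal U$ be a $1/\omega$-separated set of unit vectors in the positive orthant, with $|\mathcal U|\asymp\omega^{d-1}$.

Fix a design. Let $P_0$ be the law of the data under $\phi_d$. Let $P_u$ be their law under $\phi_d(x)g_\epsilon(u^Tx)$, averaged over uniform signs, and let $\bar P$ be the average of the $P_u$, $u\in\mathcal U$. All these densities are at distance $c\alpha$ from $\phi_d$. So it suffices to prove that, for every event $E$,
$$\bar P(E)\le P_0(E)+1/2.\tag{16}$$
We include the randomization in $\mathcal F_0$, so that $A_t$ is $\mathcal F_{t-1}$-measurable, where $(\mathcal F_t)$ is the filtration of the data.

*Step 1: the effect of a misaligned projection.* For standard normal $Y,Y'$ with correlation $\varrho$, let $T_\varrho\psi(y)=\mathbf E[\psi(Y')\mid Y=y]$. Put $\delta=\sqrt{1-\varrho^2}$ and $\gamma(\delta)=\min(1,(\omega\delta)^{-\nu})$. Then
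$$\sup_y\sum_j|T_\varrho\psi_j(y)|\le C_0\gamma(\delta),\qquad\int|T_\varrho\psi_j|\phi_1\le C_0\gamma(\delta)/\omega.\tag{17}$$
With 1 in place of $\gamma$, this is Jensen's inequality. For the other bound, write $T_\varrho\psi_j(y)=\int K(\omega z-j)\mathsf M(z,y)dz$, where
$$\mathsf M(z,y)=\frac{\phi_1((z-\varrho y)/\delta)}{\delta\phi_1(z)}=\frac{\phi_1((y-\varrho z)/\delta)}{\delta\phi_1(y)}.$$
The two expressions show, respectively, that $\int_0^1|\partial_z^\nu\mathsf M|dz$ and $\int|\partial_z^\nu\mathsf M|\phi_1(y)dy$ are $O(\delta^{-\nu})$. Integrating by parts $\nu$ times gives (17).

Write $\gamma_u(A)=\gamma(\operatorname{dist}(u,A))$. For $r\ge1$, at most $Cr^{d-k}\omega^{k-1}$ points of $\mathcal U$ are within $r/\omega$ of $A$. Therefore
$$\sum_u\gamma_u(A)\le C\omega^{k-1}.\tag{18}$$
Define the *exposure* of $u$ by $G_t^u=\sum_{i\le t}\gamma_u(A_i)$. Let $N=\lceil C_1n\omega^{k-d}\rceil$, and introduce the stopping time $\tau_u=\max\{t\le n:G^u_t\le N\}$.

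*Step 2: reduction to coin tossing.* Let $\beta=C_0\alpha$ and $\chi^2=\exp(2N^2\beta^4/\omega)-1$. We claim that
$$P_u(E)\le P_0(E)+\chi\sqrt{P_0(E)}+1/N\qquad\text{for all }E\in\mathcal F_{\tau_u}.\tag{19}$$
An observation on $A$ has density $\phi_k(1+\alpha\sum_j\epsilon_jr_j)$. The functions $r_j=\mathbf E[\psi_j(u^TZ)\mid\Pi_AZ=\cdot\,]$ have mean zero and obey the bounds (17) with $\gamma=\gamma_u(A)$.

We simulate this observation from a stock of i.i.d. coins $(J,S)$, where $J$ is uniform on $\{0,\dots,\omega-1\}$, $S=\pm1$ and $\mathbf E[S\mid J]=\beta\epsilon_J$. With probability $\gamma$, take the next coin and draw from the sub-probability density
$$\frac{2\omega}{C_0\gamma}(Sr_J)_+\phi_k.$$
This contributes $\phi_k\sum_j(|r_j|/C_0+\alpha\epsilon_jr_j)$ to the density of the output. If nothing has been drawn, draw from the density proportional to $\phi_k(1-\sum_j|r_j|/C_0)$. Both steps are legitimate by (17). The output has the required law, and with fair coins it has density $\phi_k$.

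The number of coins used by time $\tau_u$, minus $G^u_{\tau_u}$, has mean zero and variance at most $N$. So more than $2N$ coins are used with probability at most $1/N$. For the first $2N$ coins, Ingster's mixture calculation (Ingster and Suslina (2003)) bounds the chi-square divergence from fair coins by
$$\mathbf E_{\epsilon,\epsilon'}(1+\beta^2\epsilon^T\epsilon'/\omega)^{2N}-1\le\chi^2.$$
The Cauchy–Schwarz inequality now gives (19). Note that
$$\log(1+\chi^2)\le CC_1^2c_1^4\lambda_n^2.\tag{20}$$

*Step 3: $k=1$.* By (18), the average over $u$ of $P_0(\tau_u<n)$ is at most $1/10$ for large $C_1$. By (20), $\chi\le1/10$ for small $c_1$. Applying (19) to $E\cup\{\tau_u<n\}$ and averaging over $u$ proves (16).

*Step 4: $k\ge2$.* Now $\chi$ is large, and a design could try to concentrate on the directions that look promising. We show that no subspace contains a disproportionate share of them.

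Let $L_t^u$ be the likelihood ratio of $P_u$ to $P_0$ on $\mathcal F_t$, and let $\langle L^u\rangle_t$ be its predictable quadratic variation under $P_0$. We have $L^u_t=L^u_{t-1}(1+R^u_t)$. Here $R^u_t$ is the function $\mathbf E[h^u_t(u^TZ)\mid\Pi_{A_t}Z=\cdot\,]$ evaluated at the $t$th observation, and $h^u_t=\alpha\sum_j\bar\epsilon_j\psi_j$, with $\bar\epsilon_j\in[-1,1]$ the posterior means of the signs. In particular $|R^u_t|\le C_0\alpha\le1$.

Given $\mathcal F_{t-1}$, the $P_0$-covariance of $R^u_t$ and $R^v_t$ equals $\int h^u_t\,(T_\varrho h^v_t)\,\phi_1$, with $\varrho=u^T\Pi_{A_t}v$. Moreover,
$$2\mp2\varrho=|\Pi_{A_t}(u\mp v)|^2+\operatorname{dist}^2(u,A_t)+\operatorname{dist}^2(v,A_t)\ge|u\mp v|^2/2.$$
Since $u^Tv\ge0$, this gives $1-\varrho^2\ge|u-v|^2/4$. Put $\Lambda=\omega^\eta$. By (17), the covariance is $O(\Lambda^{-\nu})$ when $|u-v|>\Lambda/\omega$.

Let $\sigma_u$ be the first time that $L^u_t\ge\Lambda$ or $\langle L^u\rangle_t\ge\Lambda^3$, and let $\rho_u=\min(\sigma_u,\tau_u)$. Up to time $\sigma_u$ we have $L^u\le2\Lambda$ and $\langle L^u\rangle\le2\Lambda^3$. The maximal and Markov inequalities give $P_0(\sigma_u\le n)\le5/\Lambda$. Given $C_1$, choose $c_1$ in (20) so small that $\chi^2\le\sqrt\Lambda$. Then (19) yields
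$$\max_uP_u(\sigma_u\le\tau_u)\to0.\tag{21}$$

For weights $a_u\in[0,1]$, consider the martingale $\sum_ua_uL^u_{t\wedge\rho_u}$. Each $u$ has $O(\Lambda^{d-1})$ neighbors within $\Lambda/\omega$. Using the Cauchy–Schwarz inequality for neighbors and the covariance bound for the other pairs, we bound its predictable variation by
$$C\Lambda^{d+2}\sum_ua_u+Cn|\mathcal U|^2\Lambda^{2-\nu}\le C\sqrt\omega\sum_ua_u+1.\tag{22}$$
Here we used $n\le\omega^{2s+d+1}$ and the choice of $\eta$ and $\nu$.

Apply this to $S_t(A)=\sum_u\gamma_u(A)L^u_{t\wedge\rho_u}$ for a fixed $A$. By (18), this martingale starts at $O(\omega^{k-1})$, has variation $O(\omega^{k-1/2})$, and has increments $O(\omega^{k-1-s/2})$. By the inequality of Freedman (1975), a martingale with variation at most $\mathsf v$ and increments at most $\mathsf b$ rises by $x$ with probability at most $\exp(-x^2/(2\mathsf v+2\mathsf bx))$. Since $k\ge2$, we obtain
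$$P_0\big(S_t(A)-S_0(A)>\omega^{k-1}\big)\le\exp\big(-c\,\omega^{\min(s,1)/2}\big).$$

Moving $A$ by $1/\omega$ changes each $\gamma_u(A)$ by a bounded factor, and always $S_t(A)\le C\Lambda\omega^{k-1}$. A union bound over a $1/\omega$-net of subspaces thus gives $\mathbf E_0\sup_AS_t(A)\le C\omega^{k-1}$, with $C$ free of $C_1$ and $c_1$. Hence
$$\sum_u\mathbf E_uG^u_{\rho_u}=\sum_{t=1}^n\mathbf E_0\sum_u\gamma_u(A_t)I(t\le\rho_u)L^u_{t-1}\le Cn\omega^{k-1}.$$

If $\rho_u<n$, then $\sigma_u\le\tau_u$ or $G^u_{\rho_u}>N-1$. By (21) and Markov's inequality, the average of $P_u(\rho_u<n)$ is therefore at most $1/4$ for large $C_1$.

Finally, by (22) with $a_u=1$, the variable $\bar L=|\mathcal U|^{-1}\sum_uL^u_{\rho_u}$ has $P_0$-mean 1 and variance $o(1)$. Thus
$$\bar P(E)\le1/4+\mathbf E_0[\bar L\,I(E)]\le P_0(E)+1/4+o(1),$$
which proves (16). ∎

**Remark 2.** With $s=2$, the results also hold for the class of Samarov and Tsybakov (2005), provided its constant exceeds 1. That class is contained in ours and contains the densities given by (15). For example, let $d=2$ and $k=m=1$. The rate is $n^{-4/7}$ without the index structure, $n^{-2/3}$ with it and a fixed design, $n^{-8/11}$ with a sequential design, and $n^{-4/5}$ with a known index.

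**Remark 3.** The designs in Theorem 3 need at most three batches, except when $m=k=1$, where the screening adds $O(\log\log n)$ batches. The exact logarithmic factor in Theorem 3(ii) for $m\ge2$ remains open. Unlike the aggregate of Samarov and Tsybakov, our procedures use the value of $m$, and we make no claim about their computational efficiency.
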